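\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spa}{\mathrm{span}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\qbar}{\overline{q}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\dett}{\mathrm{det}}
\newcommand{\stat}{\mathrm{stat}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax bandit regret for every finite Markov decision process\\ with adversarial rewards}
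\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret rate of every finite Markov decision process (MDP) with known transitions, adversarial rewards and bandit feedback. Previous work gives $\tilde O(\sqrt T)$ regret under mixing assumptions and shows that certain communicating MDPs force $\tilde\Omega(T^{2/3})$ regret, but does not locate the boundary between the two. We prove that, with at least two actions, the rate is always $\tilde\Theta(\sqrt T)$, $\tilde\Theta(T^{2/3})$ or $\Theta(T)$, and we give an exact criterion for each rate under each of three standard benchmarks. One condition in these criteria can be stated using the averaged Bellman operator $\Lbar=\frac1H\sum_{h=1}^H L^h$ of Agrawal and Agrawal. For the average reward benchmark, a learnable MDP has rate $\sqrt T$ if and only if $\Lbar$ contracts in span on each of its closed classes. The other two benchmarks each require one further condition on periodicity. Our algorithm needs no policy to mix. It applies random time shifts, coupled so that every policy keeps meeting the current leader at a shared state. One consequence of the classification is that competing with randomized stationary policies can be polynomially harder than competing with deterministic ones.
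\end{abstract}

\section{Introduction}
Online learning in Markov Decision Processes (MDPs) models an agent that controls a system with known dynamics while its objective changes arbitrarily over time \citep{evendar2009,yu2009}. The agent follows a single trajectory with no resets. Under \textit{bandit feedback}, it sees only the rewards that it collects. To learn about an alternative, it must therefore move the system to where that alternative can be tried, and the move itself may be costly.

The literature on this problem falls into two groups. The first assumes that every policy mixes quickly. If in addition every state has stationary probability bounded away from zero, regret $\tilde O(\sqrt T)$ is achievable, as in a multi-armed bandit \citep{neu2014}. The second group studies communicating MDPs. Here $\tilde O(T^{2/3})$ regret is known for deterministic transitions \citep{dekelhazan2013} and for MDPs with a state where the agent can wait \citep{dai2022}. This rate cannot be improved over the whole class, because a communicating MDP can encode a bandit with switching costs \citep{dekel2014}.

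These results describe the worst member of each class (see also Table 1 of \citealp{chandrasekaran2023}). They leave open which MDPs are as easy as bandits, which are as hard as bandits with switching costs, and whether any other rate occurs. The analogous questions have been answered for partial monitoring \citep{bartok2014} and for feedback graphs \citep{alon2015}. For MDPs, the results above do not decide even the three-state example in which the agent must move to one of the other two states in every round.

\paragraph{Our contributions.} We answer these questions for all finite MDPs, including periodic and multichain ones. The rate is always $\sqrt T$, $T^{2/3}$ or $T$, up to logarithmic factors, and four structural conditions determine which one occurs.

Our starting point is an assumption that \citet{agrawal2025} introduced for a different problem, namely Q-learning with fixed rewards and unknown transitions. They replace mixing by the assumption that all policies return to a common \textit{frequent state}, possibly at different times. To absorb the differences in timing, they average the Bellman operator $L$ over horizons and work with $\Lbar=\frac1H\sum_{h=1}^HL^h$. We show that contraction of $\Lbar$ is the exact boundary between $\sqrt T$ and $T^{2/3}$ for the average reward benchmark. It holds precisely when any two recurrent classes share a state, and such a state lets the agent change policies without a switching cost.

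Using shared states in an algorithm raises a new difficulty. With time-varying rewards, two periodic policies must be at their shared state \textit{at the same time}, and it may be impossible to arrange this for all pairs at once. Our algorithm aligns all policies with the current leader only, and randomizes their common time shift so that the alignment introduces no bias. For the lower bounds, we show that every learnable MDP that violates the relevant conditions contains a switching cost. It lies either between two recurrent classes or between two phases of one recurrent class.

\paragraph{Organization.} Section~\ref{sec:setting} contains the setting, the classification and a comparison to related work. Section~\ref{sec:algorithm} describes the $\sqrt T$ algorithm, and Section~\ref{sec:analysis} gives the main steps of the analysis. The appendix contains the remaining proofs.

\section{Our setting and main results}\label{sec:setting}

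\subsection{Our setting: online MDP with bandit feedback}
The MDP has a state space $\calS$ of size $S$, an action space $\calA$ of size $A\ge2$, and known transition probabilities $P_{s,a}(s')$. Let $\beta$ be the smallest positive transition probability. An oblivious adversary fixes reward functions $r_1,\ldots,r_T:\calS\times\calA\to[0,1]$. In round $t$, the agent observes $s_t$, plays $a_t$, and observes only $r_t(s_t,a_t)$ and $s_{t+1}\sim P_{s_t,a_t}$.

A \textit{policy} may depend on the whole history. A \textit{stationary} policy maps states to distributions over actions, and a \textit{deterministic} policy maps states to actions. We write $q^\pi_t$ for the law of $(s_t,a_t)$ under $\pi$ started from $s_1$. For a measure $y$ on $\calS\times\calA$, we write $y(s)=\sum_a y(s,a)$. Throughout, $T$ is sufficiently large, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the MDP. A tilde hides powers of $\log T$.

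\paragraph{Closed classes, loops and orbits.} The transition graph has an edge $s\to s'$ whenever $P_{s,a}(s')>0$ for some $a$. A \textit{closed class} is a strongly connected component with no outgoing edge. Let $U$ be the set of states that belong to no closed class.

A \textit{loop} $E$ is a recurrent class of some deterministic policy, together with the actions $\pi_E(s)$ of that policy on the class. We also write $E$ for its set of states, and we call $(s,\pi_E(s))$, $s\in E$, its \textit{pairs}. Its graph consists of the edges generated by these pairs, and $\mu_E$ is its stationary state-action distribution. Every loop lies either in $U$ or in one closed class.

Let $X$ be a closed class or a loop. Its graph has a period $d_X$ and a level function $\lambda_X:X\to\mathbb Z/d_X\mathbb Z$ that increases by one along every edge. A visit to $s\in X$ at time $t$ has \textit{phase} $\lambda_X(s)-t \bmod d_X$. The \textit{orbit} of $X$ with phase $c$ is the periodic sequence of sets
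\[
X^c_t=\{s\in X:\lambda_X(s)-t\equiv c\},\qquad t\in\mathbb Z .
\]
A trajectory that moves along edges of $X$ stays on one orbit. In particular, an orbit $F=(F_t)$ of a closed class can never be left, and we call it a \textit{fate}.

If a loop $E$ lies in a closed class $C$, then $d_C$ divides $d_E$, and $\lambda_E-\lambda_C$ is constant modulo $d_C$ on $E$. Hence every fate of $C$ contains exactly $d_E/d_C$ orbits of $E$.

\paragraph{Benchmarks.} We compare the agent to the best stationary policy \citep{evendar2009,neu2014}, to the best deterministic policy \citep{dekelhazan2013,dai2022}, and to the best steady state \citep{yu2009}. The steady state of a stationary policy $\pi$ is
\[
\qbar^\pi_t(s,a)=\lim_{H\to\infty}\frac1H\sum_{h=1}^H q^\pi_{t+h\,d(s)}(s,a),
\]
where $d(s)$ is the period of the closed class of $s$, and $d(s)=1$ on $U$. The stride $d(s)$ retains only the periodicity that no policy can alter. By this definition, $\qbar^\pi_t(F_t)$ is the probability that $\pi$ ends in the fate $F$, and $\qbar^\pi_t(U)$ is the probability that it never leaves $U$. Define
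\[
\OPT^{\stat}=\sup_{\pi\text{ stationary}}\sum_{t=1}^T\ip{q^\pi_t}{r_t},\qquad
\OPT^{\avg}=\sup_{\pi\text{ stationary}}\sum_{t=1}^T\ip{\qbar^\pi_t}{r_t},
\]
and let $\OPT^{\dett}$ be the first supremum restricted to deterministic policies. When the closed classes are aperiodic, $\ip{\qbar^\pi_t}{r_t}$ is the gain of $\pi$ under the reward $r_t$. Thus $\OPT^\avg$ extends the benchmark $T\rho^*$ of average reward reinforcement learning. For $x\in\{\avg,\dett,\stat\}$, the minimax regret from the worst starting state is
\[
\Reg^x(T)=\max_{s_1}\ \inf_{\text{algorithms}}\ \sup_{r_1,\ldots,r_T}\Big(\OPT^x-\Ex\sum_{t=1}^T r_t(s_t,a_t)\Big).
\]

\paragraph{Four conditions.} Call a closed class or loop $X$ \textit{neutral} if the following holds for every starting state and every phase $c$: the probability that $X$ is visited and that the first visit has phase $c$ is the same under all deterministic policies.

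For a closed class $C$ and a fixed reward $r:C\times\calA\to[0,1]$, let $[Lv](s)=\max_a\{r(s,a)+P_{s,a}\cdot v\}$ for $v\in\mathbb R^C$. Let $\Lbar=\frac1H\sum_{h=1}^HL^h$ and $\spa(v)=\max_s v(s)-\min_s v(s)$.

\begin{condition}[No irreversible decisions]\label{c1}
Every loop lies in a closed class, and every closed class is neutral.
\end{condition}
\begin{condition}[Contraction of $\Lbar$]\label{c2}
There are $H\ge1$ and $p>0$ such that, on every closed class, for every reward $r$, every solution of $LV^*=V^*+\rho^*\one$, and every vector $v$,
\[
\spa(\Lbar v-V^*)\le\Big(1-\frac pH\Big)\spa(v-V^*).
\]
\end{condition}
\begin{condition}[No choice of phase]\label{c3}
Every loop is neutral.
\end{condition}
\begin{condition}[No extra periodicity]\label{c4}
Every loop in a closed class has the same period as that class.
\end{condition}

Condition~\ref{c2} is the inequality on which \citet{agrawal2025} base their algorithm. It turns out to be equivalent to a pairwise form of their frequent state assumption, which says that each closed class is unichain. A proof is in Appendix~\ref{app:contraction}.

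\begin{lemma}[Span contraction]\label{lem:contraction}
Condition~\ref{c2} holds if and only if any two loops in the same closed class share a state. In that case it holds with $H=2S$ and $p=\beta^S$.
\end{lemma}

\subsection{Main results}

\begin{theorem}[Classification]\label{thm:main}
For every finite MDP with $A\ge2$, the minimax regret is determined by the first of Conditions~\ref{c1}--\ref{c4} that fails:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textup{First condition that fails} & $\Reg^\avg(T)$ & $\Reg^\dett(T)$ & $\Reg^\stat(T)$\\ \hline
\textup{\ref{c1}} & $\Theta(T)$ & $\Theta(T)$ & $\Theta(T)$\\
\textup{\ref{c2}} & $\tilde\Theta(T^{2/3})$ & $\tilde\Theta(T^{2/3})$ & $\tilde\Theta(T^{2/3})$\\
\textup{\ref{c3}} & $\tilde\Theta(\sqrt T)$ & $\tilde\Theta(T^{2/3})$ & $\tilde\Theta(T^{2/3})$\\
\textup{\ref{c4}} & $\tilde\Theta(\sqrt T)$ & $\tilde\Theta(\sqrt T)$ & $\tilde\Theta(T^{2/3})$\\
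\textup{none} & $\tilde\Theta(\sqrt T)$ & $\tilde\Theta(\sqrt T)$ & $\tilde\Theta(\sqrt T)$\\ \hline
\end{tabular}
\end{center}
Each entry $\tilde\Theta(\sqrt T)$ lies between $\Omega(\sqrt T)$ and $O(\sqrt T\log^{3/2}T)$. Each entry $\tilde\Theta(T^{2/3})$ lies between $\Omega(T^{2/3}/\log T)$ and $O(T^{2/3}\log T)$.
\end{theorem}

All five rows occur. In the first four examples below, transitions are deterministic and the agent chooses an outgoing edge.
\begin{enumerate}
\item One state has edges to two different absorbing states.
\item There are two states and all four edges are present. This encodes a bandit with switching costs.
\item There are three states, each with edges to the other two. We call this MDP the \textit{triangle}. Any two loops intersect, but a loop of length two can be entered in either phase.
\item The edges are $0\to1$, $1\to0$, $1\to2$ and $2\to0$. The two loops have periods $2$ and $3$ and are neutral. Here the rate is $\sqrt T$ against deterministic policies and $T^{2/3}$ against randomized ones.
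\item Every deterministic policy has a single recurrent class, and that class is aperiodic.
\end{enumerate}

If some state is reached in bounded expected time from every state under every policy, then every loop contains it. A communicating MDP satisfies Condition~\ref{c1} trivially. This gives the following.

\begin{corollary}[Frequent state]
Every communicating MDP with a frequent state has $\Reg^\avg(T)=\tilde\Theta(\sqrt T)$.
\end{corollary}

The fourth example has a frequent state, so the corollary does not extend to $\Reg^\stat$. The classification also shows that the boundary is hard to recognize (Appendix~\ref{app:np}).

\begin{corollary}[Recognizing the rate]\label{cor:np}
For each of the three benchmarks, it is NP-hard to decide whether a given communicating MDP has rate $\tilde\Theta(T^{2/3})$ or $\tilde\Theta(\sqrt T)$.
\end{corollary}

\subsection{Comparison to related work}
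Table~\ref{table} lists the closest results. To our knowledge, the earlier $\sqrt T$ bounds under bandit feedback require mixing or episodes of fixed length, which places them in the last row of Theorem~\ref{thm:main}. The earlier $T^{2/3}$ lower bound concerns MDPs constructed to simulate switching costs. We prove both kinds of bound on all the MDPs where they are true.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
Reference & MDPs covered & Regret\\ \hline
\citet{zimin2013} & episodic & $\tilde O(\sqrt T)$\\
\citet{neu2014} & uniformly mixing, stationary mass bounded below & $\tilde O(\sqrt T)$\\
\citet{dekelhazan2013} & deterministic and communicating & $\tilde O(T^{2/3})$\\
\citet{dai2022} & communicating, with a waiting state & $\tilde O(T^{2/3})$\\
\citet{dekel2014} & a switching cost construction & $\tilde\Omega(T^{2/3})$\\
\textbf{This paper} & every finite MDP & exact exponent\\ \hline
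\end{tabular}
\caption{Known transitions, adversarial rewards and bandit feedback. Only the dependence on $T$ is shown.}
\label{table}
\end{table}

As in the classification of partial monitoring games, our theorem concerns the growth in $T$ for a fixed instance. Our constants and running times can be exponential, or worse, in the size of the MDP. We do not improve the explicit dependence on $S$, $A$ and the mixing time or diameter in the bounds of Table~\ref{table}. Nor do we treat unknown transitions, for which the episodic minimax rate was recently obtained by \citet{li2026}.

Contraction in unichain MDPs has a long history. It is classical after an aperiodicity transformation \citep{federgruen1978}, and related properties underlie recent work on Q-learning \citep{chen2026,zurek2026}. That transformation inserts fictitious self-transitions. It does not apply in our setting, because the adversary's rewards depend on real time.

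We use several known tools. The weight update is mirror descent with the log-barrier \citep{foster2016}, whose multiplicative stability was used in average reward MDPs by \citet{wei2020}. Playing the policy induced by an occupancy measure follows \citet{zimin2013} and \citet{dick2014}. Conditioning on the history a logarithmic number of steps earlier follows \citet{neu2014}. Our $T^{2/3}$ upper bound adapts batching \citep{arora2012,dai2022} and the policy switching of \citet{chandrasekaran2023}. Our $T^{2/3}$ lower bounds use the multi-scale random walk of \citet{dekel2014}.

\section{Algorithm design}\label{sec:algorithm}
Under Condition~\ref{c1}, the trajectory soon enters a fate. Given $s_1$, the probability $p_F$ of each fate $F$ is the same under all policies (Lemma~\ref{lem:neutral}). The agent can therefore wait until its fate is known and then start learning. In this section we assume Conditions~\ref{c1} and~\ref{c2} and fix a fate $F$ with $p_F>0$. Let $C$ be its closed class, and let $E_1,\ldots,E_K$ be the loops in $C$.

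\subsection{Algorithm design overview}
We treat the loops as experts. Loop $E_i$, run in equilibrium with phase $c$, has the state-action law
\[
y^{i,c}_t(s,a)=d_{E_i}\,\mu_{E_i}(s,a)\,\one\{s\in(E_i)^c_t\}.
\]
The benchmarks involve mixtures $\ybar^i_t=\sum_c\alpha^i(c)\,y^{i,c}_t$, where $\alpha^i$ is a distribution on the orbits of $E_i$ that lie in $F$. We use two choices for $\alpha^1,\ldots,\alpha^K$.
\begin{itemize}
\item \textit{Uniform laws}: each $\alpha^i$ is uniform. These describe $\OPT^\avg$.
\item \textit{Entry laws}, defined under Condition~\ref{c3}: $\alpha^i$ is the law of the phase of the first visit to $E_i$, given that the fate is $F$. These describe $\OPT^\dett$, and by Lemma~\ref{lem:neutral} they do not depend on the policy.
\end{itemize}

Say that two orbits \textit{meet} if they contain the same state at the same time. They then do so periodically, and the agent can pass from one to the other without ever leaving them. If we could pick one orbit of each loop so that all pairs meet, the problem would resemble an ordinary bandit. This is impossible in general. In the triangle with states $0,1,2$, suppose that the loops $\{0,1\}$ and $\{0,2\}$ meet at state $0$ at even times. To meet both, the loop $\{1,2\}$ would have to be at each of its states at odd times.

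It suffices, however, that all orbits meet one orbit of large weight. The following lemma lets us arrange this while preserving the law of every phase. Its proof is in Appendix~\ref{app:coupling}.

\begin{lemma}[Meeting orbits]\label{lem:coupling}
For either choice of laws and all $i,j$, there is a coupling of $\alpha^j$ and $\alpha^i$ under which the two orbits always meet.
\end{lemma}

For the uniform laws, the coupling aligns the two loops at a shared state and then delays both by $h\,d_C$, with $h$ uniformly random. Averaging over $h$ removes the periodicity of each loop, just as averaging over $h$ does in $\Lbar$.

\subsection{Algorithm details}
Algorithm~\ref{alg:main} uses the learning rate $\eta=(T\log T)^{-1/2}$ and epochs of length $\ell=\lfloor 1/(8\eta)\rfloor$. At the start of an epoch, it selects the loop of largest weight as the leader and draws fresh orbits that all meet the leader's orbit. During the epoch, it plays the policy induced by the weighted mixture of these orbits. If the current state is on none of them, it plays at random until it reaches one.

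Each weight changes by a factor $1\pm O(\eta)$ per round, so the leader remains heavy for the whole epoch. There are only $O(\eta T)$ epochs, so the cost of redrawing the orbits is $\tilde O(\sqrt T)$.

\begin{algorithm}[h]
\caption{Bandit learning with randomly shifted loops}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} laws $\alpha^1,\ldots,\alpha^K$ and the couplings of Lemma~\ref{lem:coupling}.
\STATE \textbf{Initialize:} $w_i=1/K$ for all $i$.
\FOR{each epoch of $\ell$ rounds}
\STATE Pick a leader $j\in\arg\max_i w_i$ and draw $c_j\sim\alpha^j$.
\STATE For $i\ne j$, draw $c_i$ from the coupling of $\alpha^j$ and $\alpha^i$, given $c_j$. Set $y^i=y^{i,c_i}$ for all $i$.
\FOR{each round $t$ of the epoch}
\STATE Observe $s_t$ and let $z^w_t=\sum_i w_i\,y^i_t$.
\IF{$z^w_t(s_t)=0$}
\STATE Play a uniformly random action and set $\hat r_t(i)=0$ for all $i$.
\ELSE
\STATE Play $a_t\sim z^w_t(s_t,\cdot)/z^w_t(s_t)$.
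\STATE Set $\hat r_t(i)=r_t(s_t,a_t)\,y^i_t(s_t,a_t)/z^w_t(s_t,a_t)$ for all $i$.
\ENDIF
\STATE Update $\frac1{w_i}\leftarrow\frac1{w_i}-\eta\,(\hat r_t(i)-\nu_t)$, with $\nu_t\ge0$ chosen so that the new weights sum to one.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}\label{sec:analysis}
We first analyze Algorithm~\ref{alg:main} in the setting of Section~\ref{sec:algorithm}, and then derive Theorem~\ref{thm:main}. The lemmas of this section are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:alg}
Started at any time $t_0$ from any state of $F_{t_0}$, Algorithm~\ref{alg:main} satisfies
\[
\max_i\sum_{t=t_0}^T\ip{\ybar^i_t}{r_t}-\Ex\sum_{t=t_0}^T r_t(s_t,a_t)\le O\big(\sqrt T\log^{3/2}T\big).
\]
\end{theorem}

The first lemma concerns only the weight update, and it holds on every trajectory.

\begin{lemma}[Weights]\label{lem:weights}
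If $\eta\le1/4$, then every weight stays at least $1/(2KT)$ and changes by a factor in $[e^{-4\eta},e^{4\eta}]$ per round. Moreover, for all $i$,
\[
\sum_{t=t_0}^T\hat r_t(i)-\sum_{t=t_0}^T r_t(s_t,a_t)\le\frac{K(1+\log 2T)}{\eta}+4\eta T .
\]
\end{lemma}

Now fix the leader $j$ and the orbits of an epoch. Let $\pi^w$ be the time-dependent policy that the algorithm would play if its weights were frozen at $w$. Although the individual loops need not mix, $\pi^w$ forgets its starting state, at a rate that does not depend on how small the other weights are.

\begin{lemma}[Forgetting]\label{lem:forget}
There is $N=O(\log T)$ with the following property. For every positive probability vector $w$ with $w_j\ge1/(2K)$, if $\pi^w$ is started from any state of $F_t$, then the law of $(s_{t+N},a_{t+N})$ is within $1/(2KT^2)$ of $z^w_{t+N}$ in $\ell_1$.
\end{lemma}

Since the weights barely move in $N$ rounds, the estimates lose little in expectation.

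\begin{lemma}[Bias]\label{lem:bias}
If rounds $t-N$ and $t$ are in the same epoch, then $\Ex\,\hat r_t(i)\ge\ip{\ybar^i_t}{r_t}-20\eta N^2-1/T$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Use $\hat r_t(i)\ge0$ in the first $N$ rounds of each epoch, and Lemma~\ref{lem:bias} in the other rounds. Together with Lemma~\ref{lem:weights}, this bounds the left-hand side by
\[
N\Big(\frac T\ell+1\Big)+20\eta N^2T+1+\frac{K(1+\log2T)}\eta+4\eta T=O\big(\sqrt T\log^{3/2}T\big).\qedhere
\]
\end{proof}

The next lemma relates the sequences $\ybar^i$ to the three benchmarks. We write $q_t|_F$ for the restriction of $q_t$ to $F_t\times\calA$. Note that the uniform laws are defined even without Condition~\ref{c2}.

\begin{lemma}[Benchmarks]\label{lem:bench}
Assume Condition~\ref{c1}, and let $F$ be a fate with $p_F>0$.
\begin{enumerate}
\item[(a)] For every stationary $\pi$, there is a probability vector $\theta$ such that $\qbar^\pi_t|_F=p_F\sum_i\theta_i\,\ybar^i_t$ for all $t$, with the uniform laws.
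\item[(b)] Under Conditions~\ref{c2} and~\ref{c3}, every deterministic $\pi$ has an index $i$ such that $\sum_t\|q^\pi_t|_F-p_F\,\ybar^i_t\|_1=O(1)$, with the entry laws.
\item[(c)] Under Conditions~\ref{c2} and~\ref{c4}, $\sum_t\|q^\pi_t-\qbar^\pi_t\|_1=O(1)$ uniformly over stationary $\pi$.
\end{enumerate}
\end{lemma}

When the conditions for $\sqrt T$ fail, we use a batched algorithm that works in any fate.

\begin{lemma}[General upper bound]\label{lem:general}
In any fate $F$, from any state of $F_{t_0}$, some algorithm earns at least $V^\star_F-O(T^{2/3}\log T)$ in expectation in rounds $t_0,\ldots,T$. Here $V^\star_F$ is the supremum of the expected reward in these rounds over all stationary policies and all starting states in $F_{t_0}$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The bound $O(T)$ is trivial, so assume Condition~\ref{c1}. By Lemma~\ref{lem:hit}, every policy spends $O(1)$ expected rounds in $U$, and there is $t_0=O(\log T)$ such that $\Pr(s_{t_0}\in U)\le1/T$ under every policy. The agent plays arbitrarily until $t_0$. If $s_{t_0}\in F_{t_0}$, it then runs an algorithm for $F$.

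The probability of this event is at most $p_F$, and the shortfalls sum to at most $1/T$. Suppose that the algorithm for each $F$ earns at least $V_F-\Delta$, where $V_F\in[0,T]$ and $\Delta\ge0$. Then the agent earns at least $\sum_Fp_FV_F-\Delta-1$. It therefore suffices to show
\begin{equation}\label{eq:reduce}
\OPT^x\le\sum_Fp_FV_F+O(\log T).
\end{equation}

For the $T^{2/3}$ bounds, use Lemma~\ref{lem:general} and $V_F=V^\star_F$. For $x\in\{\dett,\stat\}$, \eqref{eq:reduce} follows by conditioning on the comparator's state at time $t_0$. For $x=\avg$, it follows from Lemma~\ref{lem:bench}(a), because $\ybar^i$ is the law of a deterministic policy started from a distribution on $F_{t_0}$.

For the $\sqrt T$ bounds, use Theorem~\ref{thm:alg} and $V_F=\max_i\sum_{t=t_0}^T\ip{\ybar^i_t}{r_t}$. For $x=\avg$, take the uniform laws and apply Lemma~\ref{lem:bench}(a). For $x=\dett$, take the entry laws and apply part (b). For $x=\stat$, take the uniform laws and apply parts (a) and (c).
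\end{proof}

All three $T^{2/3}$ lower bounds come from one statement. A \textit{pair of tracks} is a sequence of disjoint sets $Z^+_t,Z^-_t\subseteq\calS\times\calA$ with no direct passage between them: if $(s,a)\in Z^\pm_t$ and $P_{s,a}(s')>0$, then no pair $(s',a')$ belongs to $Z^\mp_{t+1}$. Pairs in neither set are \textit{off track}.

\begin{lemma}[Two tracks]\label{lem:tracks}
Let $Z^\pm$ be a pair of tracks, and let $(q^+_t)$ and $(q^-_t)$ be sequences of distributions on $\calS\times\calA$. Suppose that each sequence has total off-track mass $O(1)$ over the $T$ rounds, and that for some constant $\gamma>0$,
\[
\sum_{t=1}^T\big(q^+_t(Z^+_t)+q^-_t(Z^-_t)\big)\ge(1+\gamma)T .
\]
Then, for every algorithm, there are rewards such that
\[
\max_{\chi\in\{+,-\}}\sum_{t=1}^T\ip{q^\chi_t}{r_t}-\Ex\sum_{t=1}^Tr_t(s_t,a_t)=\Omega(T^{2/3}/\log T).
\]
\end{lemma}

The comparators here need only favor different tracks by a constant margin. This matters because a policy may have only partial control of its phase.

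If Condition~\ref{c2} fails, the tracks are two disjoint loops. If Condition~\ref{c3} fails, they are different orbits of one loop. If Condition~\ref{c4} fails, they are again different orbits, and one comparator changes its orbit by deviating with probability $1/T$. Appendix~\ref{app:lower} gives these constructions, along with the $\Omega(T)$ and $\Omega(\sqrt T)$ bounds.

\section{Conclusion}
We classified all finite MDPs by their minimax regret under adversarial rewards and bandit feedback. Among learnable MDPs, contraction of $\Lbar$ is necessary for $\sqrt T$ regret under all three benchmarks, and it is sufficient under the average reward benchmark. Our bounds are tight in $T$ up to logarithmic factors, but we have not optimized their dependence on the MDP. In particular, it remains open whether the $\sqrt T$ rates in the third and fourth rows of Theorem~\ref{thm:main} can be attained in polynomial time, with constants polynomial in natural hitting times.

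\appendix

\section{Preliminaries}

\subsection{Hitting times and neutrality}

\begin{lemma}\label{lem:hit}
Suppose that $W\subseteq\calS$ intersects every loop. Then every policy, from every state, visits $W$ within $S$ steps with probability at least $\beta^S$. Hence the hitting time of $W$ has exponential tails, uniformly over policies. The same holds with $\calS$ replaced by a closed class.
\end{lemma}
\begin{proof}
Let $W_0=W$ and $W_{k+1}=W_k\cup\{s:P_{s,a}(W_k)>0\text{ for all }a\}$. These sets stop growing by step $S$. Every state outside $W_S$ therefore has an action that surely stays outside $W_S$. If there were such states, these actions would produce a loop disjoint from $W$. So $W_S=\calS$. From $W_{k+1}\setminus W_k$, every action leads to $W_k$ with probability at least $\beta$.
\end{proof}

\begin{lemma}\label{lem:neutral}
Let $X$ be a closed class and assume Condition~\ref{c1}, or let $X$ be a loop and assume Conditions~\ref{c1}--\ref{c3}. Then the probability that the first visit to $X$ occurs and has phase $c$ is the same under all policies, including history-dependent ones.
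\end{lemma}
\begin{proof}
Let $f(s,t)$ be this probability for a deterministic policy started from $s$ at time $t$. Changing the starting time only shifts the phase, so by neutrality $f$ does not depend on the deterministic policy. For $s\notin X$ and any $a$, using a policy with $\pi(s)=a$ gives $f(s,t)=P_{s,a}\cdot f(\cdot,t+1)$.

Let $W$ be the union of $X$ and all closed classes that do not contain $X$. This set intersects every loop; when $X$ is a loop, this uses Lemma~\ref{lem:contraction}. Under any policy, $W$ is hit almost surely, and $f(s_t,t)$ is a bounded martingale until then. Its value at the hitting time is the indicator of the event in question. Optional stopping shows that the event has probability $f(s_1,1)$.
\end{proof}

\subsection{Span contraction of $\Lbar$: Proof of Lemma~\ref{lem:contraction}}\label{app:contraction}

\paragraph{Disjoint loops prevent contraction.} Suppose that a closed class contains disjoint loops $E$ and $E'$. Let $\pi$ be a deterministic policy that follows both, and let $r(s,a)=\one\{a=\pi(s)\}$. Then $V^*=0$ and $\rho^*=1$ solve the Bellman equation.

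Let $v(s)$ be the probability that $\pi$ reaches $E$ from $s$. Then $P_{s,\pi(s)}\cdot v=v(s)$, while $P_{s,a}\cdot v\le1$ for every $a$. Hence $Lv=v+\one$. Since $v=1$ on $E$ and $v=0$ on $E'$, we get $\spa(\Lbar v-V^*)=\spa(v-V^*)=1$ for every $H$.

\paragraph{Intersecting loops give contraction.} Suppose that any two loops in the class intersect. We follow the idea of \citet{agrawal2025} that the upper and lower bounds on $\Lbar v-V^*$ should share a common term. The policies attaining $L^hv$ for different $h$ need not be truncations of a single policy, so we take that term from an intermediate iterate.

After adding a constant to $v$, assume $0\le v-V^*\le\sigma$, where $\sigma=\spa(v-V^*)$. Let $D_h=L^hv-V^*-h\rho^*\one$, and let $\pi^*$ be a deterministic policy that is greedy for $V^*$. The Bellman equation gives
\begin{equation}\label{eq:sandwich}
P_{s,\pi^*(s)}\cdot D_h\ \le\ D_{h+1}(s)\ \le\ \max_aP_{s,a}\cdot D_h .
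\end{equation}
In particular, $0\le D_h\le\sigma$. Let $E$ be the unique loop of $\pi^*$ in the class, let $p=\beta^S$, and let
\[
b=\max\{D_h(x):x\in E,\ 0\le h\le S\}.
\]

Start from any state $x_0=s$ and, at step $k$, play an action that maximizes $P_{x_k,a}\cdot D_{S-k-1}$. By \eqref{eq:sandwich}, $D_{S-k}(x_k)$ is a submartingale. Stop it at the first visit to $E$, or at $k=S$. By Lemma~\ref{lem:hit}, it is stopped in $E$ with probability at least $p$. Hence $D_S(s)\le\sigma-p(\sigma-b)$.

Next, write $b=D_h(x)$ with $x\in E$ and $h\le S$. From any state $s'$, the policy $\pi^*$ reaches $x$ along a walk of some length $k\in\{1,\ldots,S\}$. The left inequality in \eqref{eq:sandwich} then gives $D_{h+k}(s')\ge pb$.

With $H=2S$, every entry of $\frac1H\sum_{h=1}^HD_h$ therefore lies between $pb/H$ and $\sigma-p(\sigma-b)/H$. This vector differs from $\Lbar v-V^*$ by a constant, so $\spa(\Lbar v-V^*)\le(1-p/H)\sigma$. \qed

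\subsection{Meeting orbits: Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
Let $m$ be the least common multiple of the periods of all loops.

\paragraph{Uniform laws.} By Lemma~\ref{lem:contraction}, there is a state $x\in E_i\cap E_j$. Choose a time $u$ with $x\in F_u$, and draw $h$ uniformly from $\{1,\ldots,m\}$. For each of the two loops, take the orbit that contains $x$ at time $u+h\,d_C$. These orbits lie in $F$ and meet. Since $d_{E_i}/d_C$ divides $m$, the orbit of $E_i$ is uniform among its orbits in $F$. The same holds for $E_j$.

\paragraph{Entry laws.} Run the following policy from $s_1$. Play arbitrarily until the first visit to $E_i\cup E_j$, and from then on follow one of these two loops that contains the current state.

Condition on the fate being $F$. By Lemma~\ref{lem:hit}, the first visit occurs almost surely. Suppose that the policy then follows $E_i$; the other case is symmetric. The trajectory stays on the orbit of $E_i$ that it entered. Because $E_i$ is irreducible and intersects $E_j$, the trajectory visits $E_j$ almost surely. At the first such visit it is on both entry orbits, so they meet. By Lemma~\ref{lem:neutral}, the two entry phases have laws $\alpha^i$ and $\alpha^j$. \qed

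\section{Missing proofs from Section~\ref{sec:analysis}}\label{app:upper}

\subsection{Weights: Proof of Lemma~\ref{lem:weights}}
Fix a round with old weights $w$ and new weights $w'$. Let $g_i=w_i\hat r_t(i)$. Then $g_i\ge0$ and $\sum_ig_i\le r_t(s_t,a_t)\le1$. The update reads
\[
w'_i=\frac{w_i}{1-\eta x_i},\qquad x_i=g_i-\nu_tw_i\le1 .
\]
As $\nu_t$ increases from $0$ to $\infty$, the sum $\sum_iw'_i$ decreases continuously from a value at least $1$ to $0$. Thus $\nu_t$ is well defined.

Summing $w'_i(1-\eta x_i)=w_i$ over $i$ gives $\sum_iw'_ix_i=0$. Therefore
\[
\sum_i\frac{x_i^2}{1-\eta x_i}=\sum_i\frac{x_ig_i}{1-\eta x_i}-\nu_t\sum_iw'_ix_i\le2\sum_ig_i\le2 .
\]
It follows that $x_i^2\le2+|x_i|/2$, so $|x_i|\le2$ and $\sum_ix_i^2\le4$. Since $|\eta x_i|\le1/2$, we get $|\log(w'_i/w_i)|\le4\eta$. Also, $\nu_t=\sum_ig_i-\sum_ix_i\le3K$. Thus $1/w_i$ never exceeds $K+3K\eta T\le2KT$.

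Summing the update of $1/w_i$ over all rounds gives $\eta\sum_t(\hat r_t(i)-\nu_t)\le K$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, we also have
\[
\sum_i\log\frac{w'_i}{w_i}\le\eta\big(r_t(s_t,a_t)-\nu_t\big)+4\eta^2 .
\]
Over all rounds, the left-hand sides sum to at least $-K\log2T$. Hence
\[
\sum_t\nu_t\le\sum_tr_t(s_t,a_t)+\frac{K\log2T}\eta+4\eta T .
\]
Combining the two bounds proves the lemma. \qed

\subsection{Forgetting: Proof of Lemma~\ref{lem:forget}}
Each $y^i$ satisfies $y^i_{t+1}(s')=\sum_{s,a}y^i_t(s,a)P_{s,a}(s')$, and hence so does $z^w$. The action distribution of $z^w$ given the state is $\pi^w$. Thus $z^w$ is itself a law of the process under $\pi^w$. By Fact~\ref{fact:doeblin}, it suffices to find constants $n$ and $\zeta>0$, independent of $w$, such that $\pi^w$ moves from every state of $F_t$ to one fixed state at time $t+n$ with probability at least $\zeta$.

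Say that index $i$ is \textit{present} at $(s,t)$ if $y^i_t(s)>0$. In that case $y^i_t(s)\in[\kappa,1]$, where $\kappa=\min_i\min_{x\in E_i}\mu_{E_i}(x)$. When some index is present, $\pi^w$ in effect selects index $i$ with probability $w_iy^i_t(s)/z^w_t(s)$ and plays $\pi_{E_i}(s)$.

Rank the indices with $j$ first and the others by decreasing weight, breaking ties in a fixed way. The highest-ranked index present is selected with probability at least $\kappa/(2K)$. If this index is $j$, the claim follows from $w_j\ge1/(2K)$ and $z^w_t(s)\le1$. If it is $i\ne j$, the claim follows from $z^w_t(s)\le Kw_i$.

Let $n_0$ be as in Fact~\ref{fact:walk}, and let $m$ be the least common multiple of the loop periods. The orbit of $E_i$ meets that of $E_j$ at least once in every $m$ rounds. So from any point where $i$ is present, some walk in $E_i$ of length at most $n_0+m$ leads to a point where $j$ is present.

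Let $n=2n_0+K(n_0+m)$, and fix a state $x$ with $y^j_{t+n}(x)>0$. From any $s\in F_t$, we build a walk to $x$ in three stages.
\begin{enumerate}
\item Follow a walk in $C$ of length $n_0$ that ends on the leader's orbit, and stop as soon as some index is present. Each step has probability at least $\beta/A$.
\item Take the highest-ranked index present, and follow its walk toward the leader's orbit. Whenever a higher-ranked index becomes present, restart with the highest one. The current index stays present along its own walk, so the rank improves at every restart. Thus $j$ is present after at most $K(n_0+m)$ steps.
\item At least $n_0$ steps remain. Follow a walk in $E_j$ that arrives at $x$ at time $t+n$.
\end{enumerate}
Each step of the last two stages uses the highest-ranked index present, so it has probability at least $\beta\kappa/(2K)$. We may therefore take $\zeta=(\beta\kappa/(2KA))^n$. \qed

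\subsection{Bias: Proof of Lemma~\ref{lem:bias}}
Let $\mathcal H$ be the history up to the observation of $s_{t-N}$, including the orbits of the current epoch. Let $w$ be the weight vector at that time. By Lemma~\ref{lem:weights}, $w_j\ge e^{-4\eta\ell}/K\ge1/(2K)$. Define
\[
g(s,a)=r_t(s,a)\,\frac{y^i_t(s,a)}{z^w_t(s,a)},
\]
with $g=0$ where the denominator vanishes. Then $0\le g\le1/w_i\le2KT$ and $\ip{z^w_t}{g}=\ip{y^i_t}{r_t}$. By Lemma~\ref{lem:forget}, if the agent followed $\pi^w$ from round $t-N$ on, the expectation of $g(s_t,a_t)$ would be at least $\ip{y^i_t}{r_t}-1/T$.

In rounds $t-N,\ldots,t$, the actual weights stay within a factor $e^{4\eta N}$ of $w$ on every path. So each of the $N+1$ action probabilities is at least $e^{-8\eta N}$ times its value under $\pi^w$. Likewise, $\hat r_t(i)\ge e^{-4\eta N}g(s_t,a_t)$. Since $8N(N+1)+4N\le20N^2$, summing over paths gives
\[
\Ex[\hat r_t(i)\mid\mathcal H]\ \ge\ e^{-20\eta N^2}\Big(\ip{y^i_t}{r_t}-\frac1T\Big)\ \ge\ \ip{y^i_t}{r_t}-20\eta N^2-\frac1T .
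\]
Finally, the epoch boundaries are deterministic. Given the history before the epoch, $c_i$ has law $\alpha^i$ whichever loop is the leader. Thus $\Ex\ip{y^i_t}{r_t}=\ip{\ybar^i_t}{r_t}$. \qed

\subsection{Benchmarks: Proof of Lemma~\ref{lem:bench}}
Let $C$ be the class of $F$, and write $d=d_C$.

\paragraph{Part (a).} The measures $q^\pi_t|_F$ evolve according to $\pi$, apart from an inflow from $U$ that tends to zero. Passing to the limit, the sequence $\qbar^\pi_t|_F$ evolves exactly according to $\pi$. It has period $d$ and mass $p_F$. Hence $\mu=\frac1d\sum_{t=1}^d\qbar^\pi_t|_F$ has mass $p_F$ and satisfies
\[
\mu(s')=\sum_{s,a}\mu(s,a)P_{s,a}(s') .
\]
The sets $F_1,\ldots,F_d$ are disjoint, so $\qbar^\pi_t|_F=d\,\mu\,\one\{s\in F_t\}$.

At each state with $\mu(s)>0$, choose an action with $\mu(s,a)>0$. These states are closed under the chosen actions, so the support of $\mu$ contains the pairs of some loop $E_i$. Subtract the largest multiple of $\mu_{E_i}$ that keeps $\mu$ nonnegative. This preserves the balance equation and shrinks the support. Repeating the step gives $\mu=p_F\sum_i\theta_i\mu_{E_i}$. For the uniform laws, $\ybar^i_t=d\,\mu_{E_i}\one\{s\in F_t\}$, which proves (a).

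\paragraph{Part (b).} By Lemma~\ref{lem:contraction}, $\pi$ has exactly one loop $E_i$ in $C$. By Lemma~\ref{lem:hit}, the time to reach $E_i$ or another closed class has exponential tails. The policy enters $E_i$ on the orbit with phase $c$ in $F$ with probability $p_F\,\alpha^i(c)$. It then stays on that orbit, and by Fact~\ref{fact:limit} its conditional law approaches $y^{i,c}_t$ exponentially fast. Conditioning on the state at time $\lceil t/2\rceil$ shows that $\|q^\pi_t|_F-p_F\,\ybar^i_t\|_1$ is exponentially small in $t$.

\paragraph{Part (c).} Choose a deterministic $\pi'$ with $\pi(\pi'(s)\mid s)\ge1/A$ for all $s$. It has exactly one loop $E$ in $C$. By Condition~\ref{c4}, the sets $E\cap F_t$ form a single orbit of $E$.

Let $n=S+n_0$, with $n_0$ as in Fact~\ref{fact:walk}. From any state of $F_t$, the policy $\pi'$ has a walk of length $n$ to any given state of $E\cap F_{t+n}$. Under $\pi$, this walk has probability at least $(\beta/A)^n$. By Fact~\ref{fact:doeblin}, any two laws of $\pi$ within $F$ merge at an exponential rate that does not depend on $\pi$. By the proof of (a), $\qbar^\pi_t|_F/p_F$ is one such law.

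At time $\lceil t/2\rceil$, the mass on $U$ is exponentially small, and the mass on each fate is exponentially close to $p_F$. Both bounds are uniform in $\pi$. Hence $\|q^\pi_t-\qbar^\pi_t\|_1$ is exponentially small in $t$, uniformly in $\pi$. \qed

\subsection{General upper bound: Proof of Lemma~\ref{lem:general}}
Let $n_0$ be as in Fact~\ref{fact:walk}, and let $\zeta=(\beta/A)^{n_0}$. From any state of $F_t$, uniformly random play is at any given state of $F_{t+n_0}$ at time $t+n_0$ with probability at least $\zeta$.

\paragraph{Experts.} Take a set of $T^{O(1)}$ stationary policies such that every stationary policy is within $T^{-2}$ of one of them, in $\ell_1$ at every state. An \textit{expert} is one of these policies together with a starting state in $F_{t_0}$. Its state-action laws $y_t$ can be computed in advance. The best expert earns at least $V^\star_F-1$.

\paragraph{Catching up with an expert.} From any state of $F_t$, the agent can bring its state law within total variation $T^{-2}$ of a given expert's in $B=O(\log T)$ rounds, as follows.

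Let $\omega$ and $\omega'$ be the current state laws of the agent and the expert, and let $e$ be their total variation distance. The agent can compute both. At state $s$, with probability $\min\{1,\omega'(s)/\omega(s)\}$, it follows the expert's policy for $n_0$ rounds. Otherwise it plays uniformly at random for $n_0$ rounds.

The common part $\min\{\omega,\omega'\}$ evolves identically for the agent and the expert. The agent's remaining mass $e$ places at least $\zeta e$ on every state of $F_{t+n_0}$. It therefore covers at least a fraction $\zeta$ of the expert's remaining mass, and the distance falls to at most $(1-\zeta)e$. Repeating this $\lceil2\log T/\zeta\rceil$ times proves the claim. Following the expert's policy afterward does not increase the distance.

\paragraph{The algorithm.} Use epochs of length $\ell'=\lceil T^{1/3}\rceil$, padding the last one with zero rewards. In each epoch, draw an expert from exponential weights, and independently draw a round $u$ uniformly from the last $\ell'-n_0$ rounds of the epoch. Catch up with the expert and follow it. Interrupt this to play uniformly at random in rounds $u-n_0,\ldots,u$, and then catch up afresh. At the end of the epoch, credit each expert $y$ with
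\[
\hat G(y)=(\ell'-n_0)\,\frac{y_u(s_u,a_u)\,r_u(s_u,a_u)}{\Pr(s_u,a_u\mid s_{u-n_0})},
\]
where the probability refers to uniformly random play.

\paragraph{Analysis.} The denominator is at least $\zeta/A$ on all of $F_u\times\calA$. So $0\le\hat G(y)\le\ell'A/\zeta$. Given the past, $\hat G(y)$ is an unbiased estimate of the expert's reward in the last $\ell'-n_0$ rounds of the epoch. By Fact~\ref{fact:hedge}, in these rounds the drawn experts trail the best expert by $O(\ell'\sqrt{(T/\ell')\log T})$ in expectation.

Given the past, the drawn expert and $u$, the agent's law is within $T^{-2}$ of that expert's in all but $2B+n_0+1$ rounds of the epoch. The total loss is therefore
\[
O\Big(\sqrt{\ell'T\log T}+\frac T{\ell'}\log T\Big)=O(T^{2/3}\log T).
\]
This proves the lemma. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Two tracks: Proof of Lemma~\ref{lem:tracks}}
We adapt the argument of \citet{dekel2014}. Let $\pa(t)$ be $t$ minus the largest power of two that divides $t$, and let $J=\lfloor\log_2T\rfloor+1$. Set
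\[
\epsilon=\frac{T^{-1/3}}{\log T},\qquad\sigma^2=\frac1{32J\log(2T^2)} .
\]
Define $W_0=0$ and $W_t=W_{\pa(t)}+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables. Each $W_t$ is a sum of at most $J$ of them. So the event $\mathcal G=\{\max_{t\le T}|W_t|\le1/4\}$ has probability at least $1-1/T$. The intervals $(\pa(t),t]$ are distinct dyadic intervals, so each round belongs to at most $J$ of them.

Draw $\chi\in\{+,-\}$ uniformly. Off-track pairs receive reward $0$. A pair on either track receives
\[
\tfrac12+W_t+\epsilon\,\one\{(s,a)\in Z^\chi_t\},
\]
clipped to $[0,1]$. No clipping occurs on $\mathcal G$. Let $M$ be the number of rounds that the agent spends off track.

\paragraph{Information.} Let $I_t$ be the sign of the track on which the agent last played, up to and including round $t$. Set $I_t=+$ if it has not yet played on a track. Since there is no direct passage, $I_t\ne I_{t-1}$ implies that round $t-1$ was off track. Thus $I_t$ changes at most $M$ times.

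After round $t$, reveal $Y_t=\frac12+W_t+\epsilon\one\{I_t=\chi\}$. The agent can compute its reward from $Y_t$. Given $\chi$, the past observations and $(s_t,a_t)$, the variable $Y_t$ is Gaussian with variance $\sigma^2$. If $\pa(t)\ge1$, its mean is
\[
Y_{\pa(t)}+\epsilon\big(\one\{I_t=\chi\}-\one\{I_{\pa(t)}=\chi\}\big).
\]
This depends on $\chi$ only when $I_t\ne I_{\pa(t)}$, which happens in at most $JM$ rounds. There are also at most $J$ rounds with $\pa(t)=0$. In all these rounds, the two means differ by at most $2\epsilon$.

Let $\delta$ be the total variation distance between the laws of the observed history under $\chi=+$ and $\chi=-$. The chain rule for relative entropy and Pinsker's inequality give $\delta^2\le\epsilon^2J(1+\Ex[M\mid\chi])/\sigma^2$ for both values of $\chi$. Averaging the two bounds,
\begin{equation}\label{eq:tv}
\delta^2\le\frac{\epsilon^2J}{\sigma^2}\,(1+\Ex M).
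\end{equation}

\paragraph{Regret.} Let $\Sigma=\sum_t(\frac12+W_t)$ and $N_\chi=|\{t:I_t=\chi\}|$. On $\mathcal G$, the agent earns at most $\Sigma-M/4+\epsilon N_\chi$. On the same event, the sequence $q^\chi$ earns at least $\Sigma+\epsilon\sum_tq^\chi_t(Z^\chi_t)-O(1)$.

Since $N_++N_-=T$, we have $\Ex N_\chi\le(1+\delta)T/2$. The failure of $\mathcal G$ changes the expected difference by $O(1)$. So the expected regret against $q^\chi$ is at least
\[
\frac{\epsilon T}2(\gamma-\delta)+\frac{\Ex M}4-O(1).
\]
By \eqref{eq:tv}, $\Ex M\ge\Lambda\delta^2-1$, where $\Lambda=\sigma^2/(J\epsilon^2)$. Minimizing over $\delta$ bounds the expected regret from below by
\begin{equation}\label{eq:final}
\frac{\gamma\epsilon T}2-\frac{(\epsilon T)^2}{4\Lambda}-O(1)
=\frac{\epsilon T}2\Big(\gamma-\frac{J\epsilon^3T}{2\sigma^2}\Big)-O(1).
\end{equation}

The derivation of \eqref{eq:final} holds for every $\epsilon\in(0,1/4]$. Since $J/\sigma^2=O(\log^3T)$, we can multiply our choice of $\epsilon$ by a small constant so that $J\epsilon^3T/\sigma^2\le\gamma$. Then \eqref{eq:final} is at least $\gamma\epsilon T/4-O(1)=\Omega(T^{2/3}/\log T)$. Some realization of the rewards attains this expectation. \qed

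\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

\paragraph{Every MDP.} Let $\xi_t$ be independent fair bits. Give one action the reward $\xi_t$ and all other actions the reward $1-\xi_t$, in every state. The agent earns $T/2$ in expectation. Policies that play a constant action show that each benchmark is at least $\max\{\sum_t\xi_t,\,T-\sum_t\xi_t\}$. This has expectation $T/2+\Omega(\sqrt T)$.

\paragraph{Condition~\ref{c1} fails.} The arguments here apply to all three benchmarks.

First suppose that some loop lies in $U$, and start on it. One deterministic policy stays in $U$ forever. Another chooses actions along shortest paths to the closed classes and leaves $U$ in $O(1)$ expected time. Let $n=\lfloor T/3\rfloor$. Consider two reward sequences that both equal $\one\{s\notin U\}$ in rounds $1,\ldots,n$. The first is zero afterward. The second equals $\one\{s\in U\}$ in rounds $n+1,\ldots,3n$ and is zero afterward.

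Let $x=\Pr(s_n\in U)$ for the agent, which is the same for both sequences. The set $U$ cannot be re-entered. Thus the regret is at least $xn-O(1)$ on the first sequence. On the second it is at least $2n-(1-x)n-2xn=(1-x)n$. One of the two is $\Omega(T)$.

Otherwise every loop lies in a closed class, and some closed class is not neutral. Then, from some starting state, two deterministic policies reach some fate $F$ with probabilities $p^+>p^-$. Give zero reward up to round $n=\lfloor T/2\rfloor$. Afterward, give either $\one\{s\in F_t\}$ or $\one\{s\notin F_t\}$.

The agent's expected rewards on the two sequences sum to at most $(T-n)(1+\Pr(s_n\in U))$. By Lemma~\ref{lem:hit}, this is $T-n+O(1)$. The two benchmarks sum to at least $(T-n)(1+p^+-p^-)-O(1)$. Again one of the two regrets is $\Omega(T)$.

\paragraph{Condition~\ref{c2} fails.} By Lemma~\ref{lem:contraction}, some closed class contains disjoint loops $E^+$ and $E^-$. Start in that class, and let $Z^\pm_t$ be the set of pairs of $E^\pm$. Let $\pi^\pm$ be a deterministic policy that chooses actions along shortest paths to $E^\pm$ and then follows that loop.

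The policy $\pi^\pm$ spends $O(1)$ expected rounds outside $Z^\pm$, and its steady state is supported on $Z^\pm$. Lemma~\ref{lem:tracks} applies with $\gamma=1/2$, both to $q^{\pi^\pm}$ and to $\qbar^{\pi^\pm}$. This covers all three benchmarks.

\paragraph{Conditions~\ref{c1} and~\ref{c2} hold, and Condition~\ref{c3} fails.} There are a loop $E$, a starting state, a phase $c$, and deterministic policies $\pi^\pm$ that first visit $E$ with phase $c$ with probabilities $p^+>p^-$. Modify both policies to follow $E$ on its states, which does not change $p^\pm$.

Let $Z^+_t$ consist of the pairs of $E$ whose state is in $E^c_t$. Let $Z^-_t$ consist of the other pairs of $E$, together with all pairs in the closed classes that do not contain $E$. These sets form a pair of tracks.

By Lemmas~\ref{lem:contraction} and~\ref{lem:hit}, both policies settle on a track in $O(1)$ expected time. Hence
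\[
\sum_t\big(q^{\pi^+}_t(Z^+_t)+q^{\pi^-}_t(Z^-_t)\big)\ge(1+p^+-p^-)T-O(1).
\]
Lemma~\ref{lem:tracks} gives the bound for $\Reg^\dett$, and therefore also for $\Reg^\stat$.

\paragraph{Condition~\ref{c4} fails.} Let $E$ be a loop in a closed class $C$ with $d_E>d_C$. Some closed walk in $C$ through a state of $E$ has a length that is not divisible by $d_E$. Cut this walk at its visits to $E$. At least one piece, say from $x\in E$ to $x'\in E$, has a length that is not congruent to $\lambda_E(x')-\lambda_E(x)$ modulo $d_E$. Traversing this piece changes the phase. Let $a$ be an action that realizes its first edge. Then $a\ne\pi_E(x)$, because the edges of $E$ preserve the phase.

Start at $x$, and let $c$ be the initial phase. Let $Z^+_t$ consist of the pairs of $E$ whose state is in $E^c_t$, and let $Z^-_t$ consist of the other pairs of $E$. Let $\pi^+$ follow $E$, so that $q^{\pi^+}_t(Z^+_t)=1$ for all $t$. Let $\pi^-$ also follow $E$, except that it plays $a$ at $x$ with probability $1/T$ and plays uniformly at random outside $E$.

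The policy $\pi^-$ deviates at most once in expectation. After each deviation, it returns to $E$ in $O(1)$ expected time. Its total off-track mass is therefore $O(1)$.

Implement $\pi^-$ by tossing a coin with success probability $1/T$ in every round, and deviating when the coin succeeds at $x$. Consider the event that exactly one of the $T$ coins succeeds, that it does so at a visit to $x$ in a round $t\le T/4$, and that the chosen piece is then traversed. Its probability is at least a positive constant times
\[
\frac1T\Big(1-\frac1T\Big)^{T-1}\sum_{t\le T/4}q^{\pi^+}_t(x),
\]
which tends to $\mu_E(x)/(4e)>0$. On this event, the trajectory is in $Z^-_t$ for all $t\in[T/2,T]$. Thus $\sum_tq^{\pi^-}_t(Z^-_t)=\Omega(T)$, and Lemma~\ref{lem:tracks} gives the bound for $\Reg^\stat$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:np}}\label{app:np}
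\citet{tsitsiklis2007} proved that it is NP-hard to decide whether some deterministic policy of a given MDP has more than one recurrent class. This is the same as deciding whether the MDP has two disjoint loops.

Given such an MDP, replace each $P_{s,a}$ by the average of $P_{s,a}$ and the point mass at $s$. Then add an action that jumps to a uniformly random state. The new MDP is communicating. Each of its loops either is a loop of the old MDP or contains all states, and each has period one.

If the old MDP has two disjoint loops, then Condition~\ref{c2} is the first to fail. Otherwise, by Lemma~\ref{lem:hit}, every loop is visited almost surely under every policy. Each loop has only one phase, so all four conditions hold. The claim now follows from Theorem~\ref{thm:main}. \qed

\section{Technical preliminaries}
The first three facts are standard results on finite Markov chains; see \citet{seneta1981}.

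\begin{fact}\label{fact:walk}
There is an integer $n_0\ge1$ with the following property. For every closed class or loop $X$, all $x,x'\in X$, and every $n\ge n_0$ with $n\equiv\lambda_X(x')-\lambda_X(x)\pmod{d_X}$, the graph of $X$ has a walk of length $n$ from $x$ to $x'$.
\end{fact}

\begin{fact}\label{fact:limit}
The Ces\`aro averages of the powers of a finite stochastic matrix converge. Consider a finite irreducible chain with period $d$ and stationary distribution $\mu$, started from a fixed state. Its law at time $t$ is exponentially close, in $t$, to $d\mu$ restricted to the cyclic class occupied at time $t$.
\end{fact}

\begin{fact}[Doeblin]\label{fact:doeblin}
Consider a time-inhomogeneous Markov chain with state space $F_t$ at time $t$. Suppose that, for every $t$, some state is reached at time $t+n$ from every state of $F_t$ with probability at least $\zeta$. Then any two laws of the chain started at the same time are within $2(1-\zeta)^{\lfloor N/n\rfloor}$ in $\ell_1$ after $N$ steps.
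\end{fact}

\begin{fact}[Theorem 2.2 of \citealp{cesa2006}]\label{fact:hedge}
For $n$ rounds, $k$ experts and any reward vectors $g_1,\ldots,g_n\in[0,G]^k$, exponential weights with a suitable learning rate produces distributions $p_1,\ldots,p_n$ such that
\[
\max_i\sum_{e=1}^ng_e(i)-\sum_{e=1}^n\ip{p_e}{g_e}\le G\sqrt{(n/2)\log k}.
\]
\end{fact}

\end{document}
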